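# A LEAVE-ONE-OUT PROOF OF THE DIMENSION ASYMPTOTICS FOR GENERALISED BOOTSTRAP IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chatterjee and Bose (2002) on consistency of the generalised bootstrap for a least squares contrast, with its moment conditions read uniformly in the sample size $n$. One of its printed hypotheses forces the dimension $p$ to be bounded. Without that hypothesis, we show that the conclusion holds exactly when the bias of the contrast is $o(n^{-1/2})$. This is so if $p^2/n\to0$, or if $p/n\to0$ and the errors have conditional mean zero. An example shows that it can fail otherwise.

*Key words and phrases:* Bootstrap, exchangeable weights, regression, dimension asymptotics, leave-one-out.

## 1. Introduction

For each $n$, let the i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ follow the model

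$$y_i=x_i^T\beta+e_i,\qquad Ex_ie_i=0,\qquad i=1,\dots,n. \tag{1.1}$$

Their law and the dimension $p$ may change with $n$. Write $\hat\beta$ for the least squares estimator, and $\hat\beta_B$ for its version computed with random weights of mean $1$ and variance $\sigma_n^2$. Given a unit vector $c=c_n\in\mathbb R^p$, put

$$T=n^{1/2}c^T(\hat\beta-\beta),\qquad T_B=n^{1/2}\sigma_n^{-1}c^T(\hat\beta_B-\hat\beta).$$

Let $\mathcal L^B$ denote the law given the data, and $d_\infty$ the Kolmogorov distance. The generalised bootstrap is *consistent* if

$$d_\infty(\mathcal L^B(T_B),\mathcal L(T))\to0\quad\text{in probability.} \tag{1.2}$$

This is the conclusion of Theorem 3.1 of Chatterjee and Bose (2002), cited below as CB, which builds on the work of Mammen (1993) on the paired bootstrap. Their proof expands the inverses of the sample and bootstrap Gram matrices in power series. It then estimates mixed matrix products up to an order that depends on the growth of $p$. It also draws on Lemmas 0–3 and the normal approximation of Mammen (1993), and on a central limit theorem of Præstgaard and Wellner (1993).

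Our proof has no series expansion and treats all growth rates at once. It rests on one observation: deleting the $i$-th pair changes $nc^T\hat\beta$ by $c^Tx_ie_i$, up to an error of order $(p/n)^{1/2}$. The Efron–Stein inequality then linearises $T$ about its bias. The same deletion formula identifies the coefficients of the weights in $T_B$. Only second moments are computed, and no result on regression, random matrices or the bootstrap is assumed.

The statement in CB needs some care. Its hypotheses include both $Ex_ix_i^T=I$ and $\sup_nE\|x_i\|^2<\infty$, which together bound $p$. The second is evidently not meant to apply to standardised regressors, but without it the statement is false in general. We therefore prove the printed statement, determine exactly when (1.2) holds once $p$ is allowed to grow, and give a counterexample in the remaining range.

The obstruction is a bias in $T$ of order $p/n^{1/2}$, which was pointed out by Mammen (1993) and is recalled in Remark 4 of CB. Under stronger moment conditions, Chang *et al.* (2023) and Lin *et al.* (2024) estimate and remove it when $p=o(n^{2/3})$, up to logarithmic factors. We allow $p=o(n)$ but do not estimate the bias. Chatterjee and Bose (2005) treat general estimating equations in growing dimension, under different assumptions and with sketched proofs.

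The individual tools used here are known. The deletion formula is that of Sherman and Morrison (1950). It is combined with the Efron–Stein inequality in high dimensional regression by El Karoui (2018), and is applied to bootstrap variances by El Karoui and Purdom (2018) and Liang and Ma (2026). Lemma 4.1 is a weak form of eigenvalue bounds of Koltchinskii and Mendelson (2015) and Oliveira (2016). Lemma 4.3 is a case of the permutation central limit theorem (Hájek (1961)), which we prove by the exchangeable pair method of Stein (1986). Proofs of both lemmas are included so that the whole argument is on view.

## 2. The resampling technique

The weights $w_1,\dots,w_n$ are exchangeable and independent of the data, with mean $1$ and variance $\sigma_n^2>0$. Set $W_i=(w_i-1)/\sigma_n$. On an event $\mathcal W$ determined by the weights, let

$$\hat\beta_B=\Big(\sum w_ix_ix_i^T\Big)^{-1}\sum w_ix_iy_i,$$

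and off $\mathcal W$ let $\hat\beta_B=\hat\beta$. Singular matrices are given their Moore–Penrose inverses. We require

$$\sigma_n^2p^2/n\to0, \tag{2.1}$$

$$c_{11}:=EW_1W_2=O(n^{-1}),\qquad c_{22}:=EW_1^2W_2^2\to1,\qquad c_4:=EW_1^4=O(1), \tag{2.2}$$

$$P(\mathcal W)\to1. \tag{2.3}$$

These conditions hold in every case of the theorem of CB. Their standing assumption $\sigma_n^2=o(np^{-5/2})$ gives (2.1), and their assumption $P(\mathcal W)=1-O(p/n)$ gives (2.3). The conditions in (2.2) are among theirs, and are the ones retained by Chatterjee and Bose (2005).

For non-random elements $z_i$ of any Euclidean space, (2.2) and the Cauchy–Schwarz inequality give

$$E\Big\|\sum W_iz_i\Big\|^2=(1-c_{11})\sum\|z_i\|^2+c_{11}\Big\|\sum z_i\Big\|^2\le C\sum\|z_i\|^2, \tag{2.4}$$

where $C$ depends neither on $n$ nor on the space.

## 3. Main result

Put $\xi_i=c^Tx_ie_i$ and $\tau_n^2=E\xi_1^2$. Our conditions on the model (1.1) are

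$$Ex_1x_1^T=I,\qquad p/n\to0, \tag{3.1}$$

$$M:=\sup_n\sup_{\|d\|=1}E\{1+(d^Tx_1)^4\}(1+e_1^2)<\infty, \tag{3.2}$$

$$\inf_n\tau_n^2>0,\qquad \sup_nE|\xi_1|^{2+\gamma}<\infty\quad\text{for some }\gamma>0. \tag{3.3}$$

Let $S=n^{-1}\sum x_ix_i^T$ and $G=\{\lambda_{\min}(S)\ge1/2\}$. We shall see that $P(G)\to1$ exponentially fast. Since $T$ need not be integrable, we define its *bias* as $b_n=E(T1_G)$.

**THEOREM 3.1.** *Assume (1.1), (2.1)–(2.3) and (3.1)–(3.3). Then:*

(a) *$T=n^{-1/2}\sum\xi_i+b_n+O_P((p/n)^{1/2})$. Here $b_n=O(p/n^{1/2})$, and $b_n=0$ if $E(e_1\mid x_1)=0$.*

(b) *$d_\infty(\mathcal L^B(T_B),N(0,\tau_n^2))\to0$ in probability.*

(c) *The consistency (1.2) holds if and only if $b_n\to0$. With $T-b_n$ in place of $T$, it always holds.*

We now specialise to the setting of CB. Besides (1.1) and the conditions on the weights, they assume that $Ex_1x_1^T=I$, that $Ey_1^2$, $Ee_1^2$ and $1/Ee_1^2$ are bounded, that (3.3) holds (see Remark 2), and that

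$$\sup_nE\|x_1\|^2<\infty, \tag{3.4}$$

$$p^{1+\delta}/n\to0,\qquad \sup_n\sup_{\|d\|=1}E|d^Tx_1|^{4K}(1+e_1^2)<\infty,\qquad K=\lceil2/\delta\rceil. \tag{3.5}$$

They also assume one of three alternatives:

1. $\delta\ge1$ and $\inf_n\sigma_n^2>0$;
2. $1/3\le\delta<1$ and $\sigma_n^2=O(n^{-1})$;
3. $0\le\delta<1$ and $\sigma_n^4p^5n^{-2}\to0$.

For $\delta=0$, the moment condition in (3.5) may be read with any $K\ge1$, or with all of them.

**COROLLARY 3.1.** *Under these hypotheses (1.2) holds. If (3.4) is omitted, (1.2) still holds under alternative 1. Under alternatives 2 and 3 it then holds if and only if $b_n\to0$, and in particular if $p^2/n\to0$ or $E(e_1\mid x_1)=0$.*

**PROPOSITION 3.1.** *For every $\delta\in[0,1)$ there are a model and weights which satisfy all these hypotheses except (3.4), and for which the distance in (1.2) tends to $1$ in probability. They satisfy alternative 3, and also alternative 2 when $\delta\ge1/3$.*

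*Remark 1.* The proof in CB begins by asserting that $T$ is asymptotically $N(0,\tau_n^2)$. By Theorem 3.1(a), this is true exactly when $b_n\to0$. Thus Corollary 3.1 covers every case in which that step is valid, and indeed every case in which the conclusion is true. It needs only $K=1$, whatever the value of $\delta$.

*Remark 2.* CB print the conditions in (3.3) without the infimum and supremum. Their proof uses both uniformly in $n$, and neither uniformity can simply be dropped. To see this, take $p=1$ and let $x_i$ equal $0$ or $\sqrt2$ with equal probabilities. Let $e_i$ be conditionally symmetric, with $|e_i|=1$ when $x_i=0$. When $x_i\ne0$, let $|e_i|=t_n$ with probability $2/n$, and $e_i=0$ otherwise.

The choice $t_n=1$ violates only the first bound in (3.3), and $t_n=n^{1/2}$ only the second. In both cases the number of non-zero $\xi_i$ is asymptotically Poisson with mean $1$. When this number is $0$ we have $T_B\equiv0$, and when it is $1$ we have $T\ne0$. So (1.2) fails.

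## 4. Proofs

Put

$$g=n^{-1}\sum x_je_j,\qquad u=S^{-1}c\,1_G,\qquad v=S^{-1}g\,1_G,$$

so that $v=\hat\beta-\beta$ on $G$. Define $S_i,g_i,G_i,u_i,v_i$ in the same way, omitting the $i$-th pair from the sums but keeping the divisor $n$. These quantities are independent of $(x_i,e_i)$. Also $G_i\subset G$ and $\|u\|,\|u_i\|\le2$. Finally, put

$$\hat e_i=e_i-x_i^Tv,\qquad \hat\xi_i=u^Tx_i\hat e_i,\qquad J_i=nc^T(v-v_i).$$

We state three lemmas, deduce the theorem, and then prove the lemmas. The assumptions of Theorem 3.1 are in force and $n$ is large. The symbols $P$, $E$, $O_P$ and $o_P$ refer to the joint law of data and weights.

**LEMMA 4.1.** *With $\epsilon_n=\exp\{-n/(32M^2)\}$,*

$$P\Big[\lambda_{\min}\Big(n^{-1}\sum_{j\le n-2}x_jx_j^T\Big)<1/2\Big]\le\epsilon_n.$$

*In particular, $P(G^c)\le P(G_i^c)\le\epsilon_n$.*

**LEMMA 4.2.** *We have*

$$E\|g\|^2+E\|u-c\|^2=O(p/n), \tag{4.1}$$

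$$E\|x_1\|^2\{(u^Tx_1)^2+\hat e_1^2\}1_{G_1}=O(p), \tag{4.2}$$

$$E(J_1-\xi_1)^2+E(\hat\xi_1-\xi_1)^21_{G_1}=O(p/n). \tag{4.3}$$

**LEMMA 4.3.** *If the constants $a_j=a_{j:n}$ satisfy $\sum a_j=0$, $\sum a_j^2=1$ and $\max|a_j|\to0$, then $\sum a_jW_j\Rightarrow N(0,1)$.*

**PROOF OF THEOREM 3.1.** (a) Let

$$R=T1_G-n^{-1/2}\sum\xi_i=n^{1/2}c^T(v-g)=n^{1/2}(u-c)^Tg.$$

Then $ER=b_n$, so $b_n=O(p/n^{1/2})$ by (4.1) and the Cauchy–Schwarz inequality. If $E(e_1\mid x_1)=0$, conditioning on the regressors gives $b_n=0$.

The Efron–Stein inequality states that a square integrable function $R$ of independent variables satisfies $\operatorname{Var}R\le\sum E(R-R_i)^2$ whenever $R_i$ is a function of all but the $i$-th variable (Boucheron *et al.* (2013), Theorem 3.1). Take $R_i=n^{1/2}c^T(v_i-g_i)$. Then $R-R_i=n^{-1/2}(J_i-\xi_i)$, so $\operatorname{Var}R=O(p/n)$ by (4.3). As $P(G)\to1$, this proves (a).

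(b) The event $H=\bigcap G_i$ has probability at least $1-n\epsilon_n\to1$. Put

$$D=n^{-1}\sum W_ix_ix_i^T,\qquad Z=n^{-1/2}\sum W_ix_i\hat e_i.$$

Apply (2.4) given the data, and then use (4.2) and $E\|x_1\|^4\le Mp^2$. With $\|\cdot\|_F$ the Frobenius norm, we obtain

$$E\|D\|_F^2=O(p^2/n),\qquad E\|Du\|^21_H=O(p/n),\qquad E\|Z\|^21_H=O(p).$$

By (2.1), $\sigma_n\|D\|_F=o_P(1)$. Hence, with probability tending to one, $H$ and $\mathcal W$ occur and the weighted Gram matrix $S_B=S+\sigma_nD$ satisfies $\lambda_{\min}(S_B)\ge1/4$. The normal equations $\sum x_i\hat e_i=0$ then give $T_B=c^TS_B^{-1}Z$. Substituting $c=S_Bu-\sigma_nDu$ yields

$$T_B=u^TZ-\sigma_n(Du)^TS_B^{-1}Z=n^{-1/2}\sum W_i\hat\xi_i+O_P(\sigma_np/n^{1/2}). \tag{4.4}$$

The remainder is $o_P(1)$, again by (2.1).

The normal equations also give $\sum\hat\xi_i=0$. By (3.3), the law of large numbers and Markov's inequality, $n^{-1}\sum\xi_i^2=\tau_n^2+o_P(1)$ and $\max|\xi_i|=o_P(n^{1/2})$. Both statements pass to the $\hat\xi_i$, because (4.3) and $P(H)\to1$ give $n^{-1}\sum(\hat\xi_i-\xi_i)^2=o_P(1)$.

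Put $a_i=\hat\xi_i/(\sum\hat\xi_j^2)^{1/2}$. There are thus constants $\alpha_n\to0$ such that, with probability tending to one,

$$\sum a_i=0,\qquad\sum a_i^2=1,\qquad\max|a_i|\le\alpha_n.$$

Lemma 4.3 applies to every sequence of such vectors, so its convergence in $d_\infty$ is uniform over them. Therefore $V=\sum a_iW_i$ satisfies $d_\infty(\mathcal L^B(V),N(0,1))=o_P(1)$.

By (4.4), $T_B/\tau_n=V+o_P(1)$. By Markov's inequality, the conditional probability given the data that $|T_B/\tau_n-V|$ exceeds any fixed positive number is $o_P(1)$. This proves (b).

(c) By (a) and Lyapunov's central limit theorem, $d_\infty(\mathcal L(T-b_n),N(0,\tau_n^2))\to0$. Together with (b), this proves the second assertion. It also shows that the distance in (1.2) equals

$$d_\infty(N(0,\tau_n^2),N(b_n,\tau_n^2))+o_P(1)=2\Phi\Big(\frac{|b_n|}{2\tau_n}\Big)-1+o_P(1),$$

where $\Phi$ is the standard normal distribution function. Since $\tau_n$ is bounded away from $0$ and $\infty$, the first assertion follows. □

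**PROOF OF LEMMA 4.1.** The function $\phi(t)=\min(t^2,M)$ vanishes at $0$ and has Lipschitz constant $L=2M^{1/2}$. Since $\phi(t)\ge t^2-t^4/(4M)$, we have $E\phi(d^Tx_1)\ge3/4$ for unit vectors $d$. Let

$$Y=\sup_{\|d\|=1}\Big|\sum_{j\le n-2}\{\phi(d^Tx_j)-E\phi(d^Tx_j)\}\Big|.$$

For any $L$-Lipschitz $\phi$ with $\phi(0)=0$, symmetrisation and contraction give $EY\le4LE\|\sum_{j\le n-2}\varepsilon_jx_j\|$, where the $\varepsilon_j$ are independent random signs (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). Thus $EY\le4L(np)^{1/2}=o(n)$.

Changing one $x_j$ changes $Y$ by at most $M$. The bounded differences inequality therefore gives $P(Y>EY+t)\le\exp\{-2t^2/(nM^2)\}$ (Boucheron *et al.* (2013), Theorem 6.2). Take $t=n/8$. With probability at least $1-\epsilon_n$, all unit vectors $d$ satisfy

$$\sum_{j\le n-2}(d^Tx_j)^2\ge\tfrac34(n-2)-EY-\tfrac18n\ge\tfrac12n.\qquad\square$$

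**PROOF OF LEMMA 4.2.** By (3.2), for fixed $a,d\in\mathbb R^p$,

$$E(a^Tx_1)^2e_1^2\le M\|a\|^2,\qquad E(a^Tx_1)^2(d^Tx_1)^2(1+e_1^2)\le M\|a\|^2\|d\|^2. \tag{4.5}$$

Summing over coordinate vectors, we may replace $(a^Tx_1)^2$ by $\|x_1\|^2$ and $\|a\|^2$ by $p$. By conditioning, we may also use vectors that depend on the other $n-1$ pairs.

Adding the variances of independent summands gives $E\|g_1\|^2\le Mp/n$ and $E\|(I-S_1)c\|^2\le Mp/n+n^{-2}$. On $G_1$ we have $u_1-c=S_1^{-1}(I-S_1)c$, and off $G_1$ we have $\|u_1-c\|=1$. Also $\|v_1\|\le2\|g_1\|$. Hence, by Lemma 4.1,

$$E\|u_1-c\|^2+E\|v_1\|^2=O(p/n). \tag{4.6}$$

The same computation for the full sample gives (4.1).

Now put $\tilde e=e_1-x_1^Tv_1$ and $\eta=u_1^Tx_1\tilde e$. On $G_1$, put

$$q=n^{-1}x_1^TS_1^{-1}x_1\le2\|x_1\|^2/n,\qquad\theta=(1+q)^{-1}\in(0,1].$$

From $S=S_1+n^{-1}x_1x_1^T$ we get $S^{-1}x_1=\theta S_1^{-1}x_1$ and $S(v-v_1)=n^{-1}x_1\tilde e$. These give the deletion formulas

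$$u^Tx_1=\theta u_1^Tx_1,\qquad\hat e_1=\theta\tilde e,\qquad J_1=\theta\eta,\qquad\hat\xi_1=\theta^2\eta\qquad\text{on }G_1. \tag{4.7}$$

By the first two and (4.5), the left side of (4.2) is at most $Mp(6+2E\|v_1\|^2)=O(p)$.

For (4.3), write

$$\eta-\xi_1=(u_1-c)^Tx_1e_1-(u_1^Tx_1)(v_1^Tx_1).$$

By (4.5) and (4.6), $E(\eta-\xi_1)^2=O(p/n)$. For $k=1,2$ we have $(1-\theta^k)^2\le1-\theta^2\le2q$, so on $G_1$

$$(\theta^k\eta-\xi_1)^2\le2(\eta-\xi_1)^2+8n^{-1}\|x_1\|^2\xi_1^2.$$

The right side has expectation $O(p/n)$ by (4.5).

It remains to bound $J_1-\xi_1$ off $G_1$. There $v_1=0$, so $|J_1-\xi_1|\le3\sum_j\|x_je_j\|$. For each $j$, the event $G_1^c$ is contained in an event that is independent of the $j$-th pair and has probability at most $\epsilon_n$: delete that pair too and apply Lemma 4.1. Hence

$$E(J_1-\xi_1)^21_{G_1^c}\le9n\sum_jE\|x_je_j\|^21_{G_1^c}\le9n^2Mp\,\epsilon_n=O(p/n).\qquad\square$$

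**PROOF OF LEMMA 4.3.** Put $V=\sum a_jW_j$, $\alpha=\max|a_j|$ and $\Delta_{jk}=(a_j-a_k)(W_j-W_k)$. Then $\sum_{j,k}\Delta_{jk}=2nV$ and $\sum_{j,k}E|\Delta_{jk}|^3=O(n\alpha)$.

Interchanging $W_j$ and $W_k$ turns $(V,\Delta_{jk})$ into $(V-\Delta_{jk},-\Delta_{jk})$. For $f(s)=\exp(\mathrm its)$, exchangeability and Taylor's formula therefore give

$$EVf(V)=\frac1{4n}\sum_{j,k}E\Delta_{jk}\{f(V)-f(V-\Delta_{jk})\}=EQf'(V)+O(t^2\alpha),$$

where, with $\pi_j=(a_j^2+n^{-1})/2$ and $\bar W=n^{-1}\sum W_j$,

$$Q=\frac1{4n}\sum_{j,k}\Delta_{jk}^2=\sum\pi_jW_j^2-\bar W\sum a_j^2W_j+\frac{V^2}{n}.$$

The first term has mean $1$ and variance at most $c_4\alpha^2+|c_{22}-1|\to0$. The other two tend to zero in $L^1$ by (2.4). So $E|Q-1|\to0$, and the characteristic function $\psi$ of $V$ satisfies $\psi'(t)+t\psi(t)\to0$ uniformly on bounded intervals. Integrating the derivative of $\exp(t^2/2)\psi(t)$ gives $\psi(t)\to\exp(-t^2/2)$. □

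**PROOF OF COROLLARY 3.1.** The conditions on the weights were checked in Section 2. Condition (3.5) gives $p/n\to0$. It also gives (3.2), since $t^4\le1+|t|^{4K}$ and $Ee_1^2$ is bounded. So Theorem 3.1 applies, with or without (3.4).

Under (3.4), $p=E\|x_1\|^2$ is bounded, and under alternative 1, $p^2/n\to0$. In either case $b_n=O(p/n^{1/2})\to0$. The remaining assertions follow directly from parts (a) and (c). □

**PROOF OF PROPOSITION 3.1.** Take $p=\lfloor n^\rho\rfloor$ with $1/2<\rho<1/(1+\delta)$. Let the $y_i$ be symmetric random signs and let $z_i\sim N(0,I_{p-1})$, all independent. Set

$$x_i=\big(1,\ 2^{-1/2}(1+y_i)z_i^T\big)^T,\qquad c=(1,0,\dots,0)^T.$$

Then $Ex_ix_i^T=I$, $\beta=0$ and $e_i=\xi_i=y_i$. Condition (3.3) holds, and (3.5) holds for every $K$.

Take $w_i=1+W_i/n$ with independent symmetric signs $W_i$. Then $\sigma_n^2=n^{-2}$ and $\sigma_n^4p^5n^{-2}\to0$. A mixed moment of the $W_i$ is $1$ if all its exponents are even and $0$ otherwise. Also $w_i\ge1/2$ for $n\ge2$, so $\mathcal W$ may be taken to be the sure event. All conditions of CB on the weights therefore hold, as do the stated alternatives.

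Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the last $p-1$ columns of the design matrix. Put $\iota=(1,\dots,1)^T$, $y=(y_1,\dots,y_n)^T$ and $U=\iota^T\Pi\iota$. These columns vanish where $y_i=-1$, so $\Pi y=\Pi\iota$. On $G$, it follows that

$$T=n^{1/2}\,\frac{\iota^T(I-\Pi)y}{\iota^T(I-\Pi)\iota}=\frac{n^{-1/2}\sum y_i-n^{-1/2}U}{1-U/n}.$$

The number $N$ of positive $y_i$ exceeds $p$ with probability tending to one. Given such a $y$, the range of $\Pi$ is a uniformly distributed $(p-1)$-dimensional subspace of the corresponding coordinate space $\mathbb R^N$. Thus $U/N$ has the beta distribution with parameters $(p-1)/2$ and $(N-p+1)/2$. So $U$ has conditional mean $p-1$ and conditional variance at most $2p$.

Hence $U/p\to1$ in probability. Since $p/n^{1/2}\to\infty$ and $p/n\to0$, we get $T\to-\infty$ in probability. On the other hand, $d_\infty(\mathcal L^B(T_B),N(0,1))=o_P(1)$ by Theorem 3.1(b). The distance in (1.2) therefore tends to $1$ in probability. □

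## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford.

Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$, arXiv:2307.00795.

Chatterjee, S. and Bose, A. (2002). Dimension asymptotics for generalised bootstrap in linear regression, *Ann. Inst. Statist. Math.*, **54**, 367–381.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations, *Ann. Statist.*, **33**, 414–436.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators, *Probab. Theory Related Fields*, **170**, 95–175.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models, *J. Mach. Learn. Res.*, **19**(5), 1–66.

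Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem, *Ann. Math. Statist.*, **32**, 506–523.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.*, **2015**, 12991–13008.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Liang, C. and Ma, W. (2026). Diffusion bootstrap for high-dimensional linear models, arXiv:2607.24324.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models, *Ann. Statist.*, **21**, 255–285.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares, *Probab. Theory Related Fields*, **166**, 1175–1194.

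Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process, *Ann. Probab.*, **21**, 2053–2086.

Sherman, J. and Morrison, W. J. (1950). Adjustment of an inverse matrix corresponding to a change in one element of a given matrix, *Ann. Math. Statist.*, **21**, 124–127.

Stein, C. (1986). *Approximate Computation of Expectations*, Institute of Mathematical Statistics, Hayward, California.
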